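\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{Exact Conditional Coverage for Real-Time Value at Risk via Nested Simulation with Multilevel Conformal Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
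Conformal calibration has recently been proposed to make real-time Value at Risk (VaR) reliable. Its finite-sample guarantee is an average over market states, and it ignores the inner simulation error. We remove both restrictions under two assumptions: the inner samples of each scenario have a range of known finite length, and the transition laws of the risk factors have known densities, bounded by a constant $K$, with respect to one sampling distribution. We construct a randomized estimator that simulates the portfolio only offline and covers the true loss with probability \emph{exactly} $\alpha$, at every market state and for every such portfolio. If the loss has a bounded density, it reaches root mean squared coverage error $\eps$ with $O(K\eps^{-3})$ inner samples in expectation. The exponent $3$ is optimal for black-box simulation, even without the coverage requirement, when the inner noise is nondegenerate, the VaR varies over an interval, and the loss density near the VaR is bounded below. A bounded likelihood ratio is necessary for nontrivial exact coverage, and the bounded range cannot be weakened to a moment bound. The main tool is a sequential estimator of a bounded mean whose error has one fixed, nearly normal law, at an asymptotic cost arbitrarily close to that of the sample mean.
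\end{abstract}

\end{frontmatter}

\section{Introduction}

A risk manager who reads a $99\%$ VaR during the trading day expects it to be exceeded with probability $1\%$, given the market as it stands. For a derivatives portfolio this number is too expensive to simulate on demand. The loss at the risk horizon is itself a conditional expectation, which must be estimated by an inner simulation in every scenario. The offline-simulation-online-estimation (OSOA) framework therefore runs the simulation in advance and consults its output once the market state is observed \citep{hong2019,jiang2020}.

\citet{wang2026} ask that such an estimate be accurate, timely and reliable. They train a quantile regression forest offline and shift it by a conformal correction. They obtain finite-sample coverage on average over market states, and conditional coverage in the large-sample limit. Both results treat an average of inner samples as if it were the true loss.

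Two gaps thus separate the available guarantees from the risk manager's reading: the guarantee should hold at the observed state, and it should concern the true loss. Informative distribution-free conditional coverage is impossible in ordinary regression \citep{vovk2012,lei2014,barber2021}. Moreover, the true loss is never observed, and the law of the inner error is unknown and changes with the scenario.

This paper closes both gaps, with equality in the coverage statement and with the optimal order of simulation cost. The contributions are as follows.
\begin{enumerate}
\item We give an exact pivot for a mean (Theorem~\ref{thm:pivot}). From samples of any distribution with a range of known length $b$, a sequential rule returns the mean plus $h\xi$, where $\xi$ has a fixed, nearly normal law. For any chosen $\eta\in(0,1]$, it uses at most $(1+\eta)\sigma^2/h^2+O(1+b/h)$ samples in expectation, without knowing the variance $\sigma^2$.

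\item We build a multilevel conformal estimator on this pivot. For bounded inner ranges and known likelihood ratios bounded by $K$, it covers the true loss with probability exactly $\alpha$ at every state (Theorem~\ref{thm:exact}). If the loss has a bounded density, coverage error $\eps$ costs $O(K\eps^{-3})$ inner samples (Theorem~\ref{thm:rate}). No smoothness of the portfolio is needed, and the dimension enters only through the stated bounds.

\item The same construction needs no transition densities when marginal coverage suffices. For bounded inner ranges, it calibrates any base predictor exactly against the true loss. If the residual has a bounded density, error $\eps$ costs $\eps^{-2}$ up to logarithms (Corollary~\ref{cor:marginal}).

\item We prove converses. Under the nondegeneracy conditions of Theorem~\ref{thm:lower}, order $\eps^{-3}$ is necessary in the minimax sense for all procedures, and at each individual portfolio for exact procedures. Theorem~\ref{thm:necessary} shows that nontrivial exact coverage forces a bounded likelihood ratio and is unattainable under a moment bound alone. Coverage of at least $\alpha$ remains available under a known moment bound of order above two (Corollary~\ref{cor:moment}).
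\end{enumerate}

\subsection{Literature Review}
Three bodies of work bear on these results.

\textbf{Nested simulation.}
For a single market state, uniform nested sampling costs $\eps^{-3}$ under smoothness conditions \citep{gordy2010}. Sequential allocation reduces this cost \citep{broadie2011}, and adaptive multilevel Monte Carlo reaches $\eps^{-2}\log^2(1/\eps)$ for loss probabilities \citep{giles2019}. \citet{wang2022} prove related upper and lower bounds for quantiles in infinite-armed bandits. These works control estimation error and do not give exact coverage. We borrow the multilevel principle of scoring many scenarios coarsely and few finely. Reuse of simulation output through likelihood ratios is also established \citep{feng2017,zhang2022}. The faster rates of \citet{zhang2022} use the inner transition density, whereas our inner simulator is a black box.

\textbf{Conformal prediction.}
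Randomized ranks give exact marginal coverage for observed responses \citep{vovk2005}. Known covariate shift can be handled by weighting \citep{tibshirani2019} or by rejection sampling \citep{park2022}; see \citet{pournaderi2026} for recent training-conditional bounds. Our use of the transition density is rejection sampling of this kind. Work on noisy labels obtains coverage from assumptions on, or a model of, the noise \citep{einbinder2024,sesia2025}. Here the sampling rule itself produces a known noise law. Our shrinking windows resemble the selection algorithm of \citet{floyd1975}, and distribution-free order statistics are used in a similar way in multilevel splitting \citep{guyader2011}.

\textbf{Exact simulation from an unknown mean.}
\citet{stein1945} obtains a pivot of prescribed width for a normal mean, and \citet{chow1965} give an asymptotic nonparametric counterpart. The closest exact result that we know is due to \citet{huber2017}, who estimates a Bernoulli mean with a known relative error distribution. A bounded sample can be rounded to a coin, but rounding replaces its variance by a quantity governed by the range. Our rule keeps the true variance. It adapts the increasing envelopes and reverse-time martingales of Bernoulli factories \citep{keane1994,nacu2005,latuszynski2011}, and higher-order corrections of such envelopes appear in \citet{holtz2011}. The new ingredient is an envelope that solves a backward heat inequality in the sample variance.

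Section~\ref{sec:problem} states the problem. Sections~\ref{sec:pivot} and~\ref{sec:estimator} describe the inner estimator and the VaR estimator. Section~\ref{sec:theory} contains the theorems and proofs, Section~\ref{sec:example} treats an option portfolio, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

Let $u<\tau$ be the monitoring time and the risk horizon, and let $\bX(t)$ denote the risk factors. The \emph{state} is the observed value $\bX(u)=\bx\in\cX$. The \emph{scenario} is $Z=\bX(\tau)$, with conditional law $P_\bx$.

A \emph{portfolio} is an unknown Markov kernel $\mu$. One inner simulation at scenario $z$ returns an independent sample $l\sim\mu(z,\cdot)$, with mean $g(z)$ and variance $\sigma^2(z)$. The true loss is $L=g(Z)$. For $\alpha\in(0,1)$, write
\begin{align*}
F(y\mid\bx)=P_\bx\{g\le y\},\qquad v_\alpha(\bx)=\inf\{y:F(y\mid\bx)\ge\alpha\}.
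\end{align*}

An OSOA \emph{procedure} requests inner samples at scenarios of its choice, possibly adaptively and at random, and stops almost surely. Its \emph{budget} $\Gamma$ is the expected number of inner samples. It is then shown $\bx$ and returns $\hat v(\bx)\in[-\infty,\infty]$ without further samples. The future scenario is independent of the procedure, so the coverage at $\bx$ is
\begin{align*}
\P\{L\le\hat v(\bx)\mid\bX(u)=\bx\}=\E\,F(\hat v(\bx)\mid\bx).
\end{align*}
The procedure is \emph{reliable} on a class of portfolios if this is at least $\alpha$ for every portfolio in the class and every state. It is \emph{exact} if equality always holds. We measure accuracy by
\begin{align*}
\err(\bx)=\Big(\E\big[\{F(\hat v(\bx)\mid\bx)-\alpha\}^2\big]\Big)^{1/2}.
\end{align*}
This also controls the error in money units. If the loss density is at least $\ul f$ within distance $r$ of $v_\alpha$, then $\min\{|\hat v-v_\alpha|,r\}\le|F(\hat v\mid\bx)-\alpha|/\ul f$.

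Conformal calibration on averages of $m$ inner samples is not reliable for any fixed $m$. Take a constant base predictor and Bernoulli inner samples with a common mean $\theta\in(0,(1-\alpha)/m)$. Each average is zero with probability greater than $\alpha$. As the calibration set grows, the calibrated VaR equals $0<\theta=L$ with probability tending to one, so its coverage tends to zero.

\section{The Pivotal Inner Estimator}
\label{sec:pivot}\label{sec:pivot}

Fix one scenario, whose inner samples $l_1,l_2,\ldots$ lie in an interval of known length $b$. Choose a width $h>0$ and a parameter $\eta\in(0,1]$. Let $\zeta_0$ be standard normal, and let $\zeta_1$ be independent with density $\sech(y)/\pi$. Denote by $\varphi_t$ the density of $\sqrt t\,\zeta_0+\eta\zeta_1$. The target noise is $\xi=\zeta_0+\eta\zeta_1$, with density $\varphi_1$.

Put $w_*=2/(2+\eta)$. Fix a smooth function $a$ on $[0,\infty)$ such that $a(w)=w$ for $w\le w_*$, $0\le a'\le1$, and $a$ is constant on $[1,\infty)$. Then $a<1$. For $\lambda\in[0,1]$, define
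\begin{align*}
H_\lambda(y,w)=\exp\Big\{-\lambda w-\frac{w-a(w)}{2\eta^2}\Big\}\,\varphi_{1-a(w)}(y).
\end{align*}
Rescale the samples to $Y_j=l_j/h$, and let $\beta=b/h$. Let $\Lambda\ge1$ be a constant, depending only on $\eta$, that is fixed in the proof of Theorem~\ref{thm:pivot}. For $n\ge n_*=\lceil\Lambda\beta\rceil+3$, set
\begin{gather*}
\bar Y_n=\frac1n\sum_{j=1}^nY_j,\qquad w_n=\frac{1}{n(n-1)}\sum_{j=1}^n(Y_j-\bar Y_n)^2,\\
q_n(y)=H_{\Lambda\beta/n}(y-\bar Y_n,w_n).
\end{gather*}
Write $|q|=\int q$, so that $|q_n|\le1$. For $n>n_*$, let $\bar q_n$ be the average of the $n$ versions of $q_{n-1}$ obtained by leaving out one of $Y_1,\ldots,Y_n$. Put $\bar q_{n_*}=0$.

For $n=n_*,n_*+1,\ldots$, the rule stops after the $n$th sample with probability
\begin{align}
\label{eq:stop}
\frac{|q_n|-|\bar q_n|}{1-|\bar q_n|},
\end{align}
where $0/0=0$. On stopping, it returns $h$ times a draw from the density proportional to $q_n-\bar q_n$. We call the output a \emph{score of width $h$}.

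The sample mean already carries noise of variance about $w_n$, so $q_n$ adds normal noise of variance only $1-w_n$. The exponential factor holds back some probability mass. Later stages use that mass to correct the error of the normal approximation.

\section{The Multilevel Conformal Estimator}
\label{sec:estimator}

Suppose that each $P_\bx$ has a density $p_\bx\le K$ with respect to a distribution $Q$. Take $\eta=1$ and fix an integer $J\ge0$. For the levels $k=0,\ldots,J$, put
\begin{align*}
\eps=2^{-J},\qquad j_k=J-k+1,\qquad h_k=2^{-k}j_k^{-2},\qquad n_k=4^J2^{-k}j_k^3 .
\end{align*}

\begin{enumerate}
\item \textbf{The Offline Stage: Pools and Scores.}\\
For each $k$, draw pool $k$, which consists of a Poisson$(Kn_k)$ number of scenarios from $Q$. For each of its scenarios, generate scores $S_0,\ldots,S_k$ of widths $h_0,\ldots,h_k$ from separate inner samples, and draw a uniform variable $U$ on $[0,1)$. Draw also one uniform variable $V_k$ for the pool. All draws are independent.

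\item \textbf{The Online Stage: Shrinking Windows.}\\
Given $\bx$, keep the scenarios with $KU\le p_\bx(Z)$. Process the levels in increasing order. A kept scenario of pool $k$ is a \emph{survivor} if $\ul t_i<S_i\le\ol t_i$ for all $i<k$. Sort the scores $S_k$ of the $N_k$ survivors as $S_{(1)}<\cdots<S_{(N_k)}$, and put $S_{(0)}=-\infty$ and $S_{(N_k+1)}=\infty$. For $\gamma\in(0,1)$, let
\begin{align*}
t_k(\gamma)=S_{(\lfloor\gamma(N_k+1)+V_k\rfloor)} .
\end{align*}
For $k<J$, set $\ul t_k=t_k(\alpha/2)$ and $\ol t_k=t_k((1+\alpha)/2)$. At the last level, set $\ul t_J=\ol t_J=t_J(\alpha)$.
\end{enumerate}

Finally, draw independent copies $\xi_0',\ldots,\xi_J'$ of $\xi$. Let $\Pi_k$ be the projection of $[-\infty,\infty]$ onto $[\ul t_k-h_k\xi_k',\,\ol t_k-h_k\xi_k']$. The \emph{multilevel conformal estimator} is
\begin{align}
\label{eq:est}
\hat v(\bx)=\Pi_0\circ\cdots\circ\Pi_{J-1}\big(\ul t_J-h_J\xi_J'\big).
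\end{align}

Subtracting $h_k\xi_k'$ from a threshold has the same effect as adding it to the future loss. The future loss thereby receives the same noise as the calibration scenarios, which is possible only because the noise law is known. Each level settles half of the remaining probability and passes the other half to a finer level.

The online stage makes no call to the portfolio simulator. It evaluates $p_\bx$ and sorts scores on $O(K\eps^{-2}(J+1)^3)$ stored scenarios in expectation.

\section{Theoretical Guarantees}
\label{sec:theory}

The letter $C$ denotes constants that may change from line to line, and $\|\cdot\|_p$ is the $L^p$ norm. We write $\sigma^2=\sup_z\sigma^2(z)$.

\begin{assumption}
\label{ass:range}
There is a known $b<\infty$ such that, for every $z$, the law $\mu(z,\cdot)$ is supported in an interval of length $b$.
\end{assumption}
The interval may depend on $z$ and need not be known. In particular, the true loss may be unbounded.

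\begin{assumption}
\label{ass:dom}
There are a distribution $Q$ that can be sampled and a constant $K<\infty$ such that, for every $\bx\in\cX$, the law $P_\bx$ has a known density $p_\bx\le K$ with respect to $Q$.
\end{assumption}
Assumption~\ref{ass:dom} concerns the market model alone. The smallest such $K$ is the integral of the pointwise supremum of the transition densities, familiar from universal coding \citep{shtarkov1987}. Knowledge of $P_\bx$ is the reason that the impossibility theorems for conditional coverage do not apply.

\begin{theorem}
\label{thm:pivot}
Let $l_1,l_2,\ldots$ be independent and identically distributed in an interval of length $b$, with mean $g$ and variance $\sigma^2$. The rule of Section~\ref{sec:pivot} is well defined, and its output has exactly the law of $g+h\xi$. Its number $N$ of samples satisfies
\begin{align*}
\E N\le(1+\eta)\frac{\sigma^2}{h^2}+C_\eta\Big(1+\frac bh\Big),
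\end{align*}
where $C_\eta$ depends only on $\eta$.
\end{theorem}

\begin{proof}
We first show that $\bar q_n\le q_n$, and then identify the law of the output and bound the cost. Constants in this proof depend only on $\eta$. Let $\theta=g/h$ and $s^2=\sigma^2/h^2$.

\medskip
\noindent\textbf{Step 1: A backward heat inequality.}

Every derivative of $\sech$ is $\sech$ times a polynomial in $\tanh$, and $|\sech''|\le\sech$. Convolution with a normal law preserves such bounds. Hence $|\varphi_t''|\le\eta^{-2}\varphi_t$, and $|\varphi_t^{(i)}|\le C\varphi_t$ for $i\le6$. Since $\partial_t\varphi_t=\varphi_t''/2$, the function $H=H_\lambda$ satisfies
\begin{align}
\label{eq:heat}
\partial_wH+\tfrac12\partial_y^2H=-\lambda H+\frac{1-a'(w)}2\big(\partial_y^2H-\eta^{-2}H\big)\le-\lambda H .
\end{align}
All partial derivatives of $H$ of order at most three are bounded in absolute value by $CH$, uniformly in $\lambda\in[0,1]$. In particular, $\log H$ is Lipschitz. For $|d|\le1$, $|e|\le5$ and $w,w+e\ge0$, Taylor's formula therefore gives
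\begin{align}
\label{eq:taylor}
H(y+d,w+e)\le{}&H+d\,\partial_yH+e\,\partial_wH+\tfrac12d^2\partial_y^2H\nonumber\\
&+C_0\big(|d|^3+|de|+e^2\big)H,
\end{align}
with the right side evaluated at $(y,w)$ and $C_0$ independent of $\lambda$. Fix $\Lambda=\max\{1,62C_0\}$.

\medskip
\noindent\textbf{Step 2: The inequality $\bar q_n\le q_n$.}

Let $n>n_*$, so that $n\ge4$. Leaving out $Y_j$ changes $\bar Y_n$ to $\bar Y_n-d_j$ and $w_n$ to $w_n+e_j$, where
\begin{align*}
d_j=\frac{Y_j-\bar Y_n}{n-1},\qquad e_j=\frac{2w_n-nd_j^2}{n-2}.
\end{align*}
Put $\delta=\beta/(n-1)\le1$ and $\rho=w_n/(n-1)$. The averages over $j$ of $d_j$, $d_j^2$ and $e_j$ are $0$, $\rho$ and $\rho$, respectively. Also $|d_j|\le\delta$ and $|e_j|\le3\rho+2d_j^2\le5\delta$. Thus the average of $|d_j|^3+|d_je_j|+e_j^2$ is at most $31\delta\rho$.

Let $\lambda=\Lambda\beta/n\ge\Lambda\delta/2$. Since $H_{\Lambda\beta/(n-1)}\le H_\lambda$, averaging \eqref{eq:taylor} and applying \eqref{eq:heat} gives
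\begin{align*}
\bar q_n(y)\le q_n(y)\{1-\lambda\rho+31C_0\delta\rho\}\le q_n(y).
\end{align*}
Together with $|q_n|\le1$, this shows that \eqref{eq:stop} is a probability and that the rule is well defined.

\medskip
\noindent\textbf{Step 3: The law of the output.}

Let $S$ be the output, and let $\cG_n$ be generated by the unordered sample $Y_1,\ldots,Y_n$. We claim that, for $n\ge n_*$,
\begin{align}
\label{eq:law}
\P\{N\le n,\ S/h\in\mathrm dy\mid\cG_n\}=q_n(y)\,\mathrm dy .
\end{align}
For $n=n_*$, this is the definition of the rule. Suppose that it holds for $n-1$. The run up to stage $n-1$ is independent of $Y_n$. Given $\cG_n$, the sample $Y_n$ is a uniformly chosen member of the unordered sample. Therefore
\begin{align*}
\P\{N\le n-1,\ S/h\in\mathrm dy\mid\cG_n\}=\bar q_n(y)\,\mathrm dy .
\end{align*}
So stage $n$ is reached with conditional probability $1-|\bar q_n|$. Its stopping probability and output density are $\cG_n$-measurable, and it adds exactly $q_n-\bar q_n$. This proves \eqref{eq:law}.

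Almost surely $\bar Y_n\to\theta$ and $w_n\to0$. By bounded convergence, $\E q_n(y)\to\varphi_1(y-\theta)$, and the convergence is monotone by Step~2. Taking expectations in \eqref{eq:law} shows that $N<\infty$ almost surely and that $S/h$ has density $\varphi_1(\cdot-\theta)$.

\medskip
\noindent\textbf{Step 4: The cost.}

By \eqref{eq:law} and the definition of $H_\lambda$,
\begin{align*}
\P\{N>n\}=1-\E|q_n|\le\P\{w_n>w_*\}+\frac{\Lambda\beta}n\,\E w_n .
\end{align*}
The sample variance has mean $s^2$ and variance at most $\E(Y_1-\theta)^4/n$. Hence $\E w_n=s^2/n$ and $\Var w_n\le\beta^2s^2/n^3$.

Let $n'=\max\{n_*,\lceil(1+\eta)s^2\rceil\}$. For $n\ge n'$, we have $\E w_n\le1/(1+\eta)<w_*$ and $n\ge\beta$. Chebyshev's inequality then gives $\P\{N>n\}\le C\beta s^2/n^2$. Consequently,
\begin{align*}
\E N\le n'+\frac{C\beta s^2}{n'}\le(1+\eta)s^2+C(1+\beta),
\end{align*}
which is the asserted bound.
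\end{proof}

A plain average needs $\sigma^2/h^2$ samples to reach variance $h^2$. Since $\Var\xi=1+\pi^2\eta^2/4$, the exact error law costs an arbitrarily small factor as $h\to0$. The theorem also yields fixed-width confidence intervals with exact coverage for a bounded mean. We now state the main result.

\begin{theorem}
\label{thm:exact}
Under Assumptions~\ref{ass:range} and~\ref{ass:dom}, for every $J\ge0$, $\alpha\in(0,1)$ and $\bx\in\cX$, the estimator \eqref{eq:est} satisfies
\begin{align*}
\P\{L\le\hat v(\bx)\mid\bX(u)=\bx\}=\alpha .
\end{align*}
If this probability is also conditioned on the offline data, its distance from $\alpha$ in $L^4$ is at most $C\eps$, for an absolute constant $C$.
\end{theorem}

\begin{proof}
Fix $\bx$. The kept scenarios of pool $k$ form a Poisson process with intensity $n_kP_\bx$. By Theorem~\ref{thm:pivot}, their scores have the form $S_i=g(Z)+h_i\xi_i$, where the $\xi_i$ are independent copies of $\xi$ and are independent of $Z$.

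\medskip
\noindent\textbf{Step 1: Scores for the future scenario.}

Give the future scenario the scores $S_k'=L+h_k\xi_k'$. They have the same joint law as the scores of a kept scenario. Say that the future scenario \emph{exits} at the first level $k$ with $S_k'\notin(\ul t_k,\ol t_k]$. It exits by level $J$, because the last window is empty.

If $S_k'\le\ul t_k$, then $L\le\Pi_k(y)$ for every $y$. If $S_k'>\ol t_k$, then $L>\Pi_k(y)$ for every $y$. Otherwise, $L\le\Pi_k(y)$ if and only if $L\le y$. Hence $L\le\hat v(\bx)$ if and only if the future scenario exits below its window.

\medskip
\noindent\textbf{Step 2: A martingale.}

Let $\cF_k$ be generated by the pools $0,\ldots,k-1$ and their uniform variables. Given $\cF_k$, let $c_k$ be the probability that the future scenario exits below at a level smaller than $k$. Let $M_k$ be the probability that it reaches level $k$. Let $G_k$ be the distribution function of $S_k'$ given $\cF_k$ and given that level $k$ is reached. It is continuous. When $M_k=0$, terms multiplied by $M_k$ are read as zero. We have $c_0=0$, $M_0=1$, and
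\begin{align}
\label{eq:rec}
c_{k+1}=c_k+M_kG_k(\ul t_k),\qquad c_{k+1}+M_{k+1}=c_k+M_kG_k(\ol t_k).
\end{align}

Given $\cF_k$, the number $N_k$ is Poisson$(n_kM_k)$, and the survivors' scores $S_k$ are independent with distribution function $G_k$. Thus, given also $N_k$, the variable $G_k(S_{(i)})$ is a uniform order statistic with mean $i/(N_k+1)$. The formula for the mean also holds for $i=0$ and $i=N_k+1$. Since $\E\lfloor y+V_k\rfloor=y$,
\begin{align}
\label{eq:rank}
\E[G_k(t_k(\gamma))\mid\cF_k]=\gamma\qquad\text{on }\{M_k>0\}.
\end{align}
For $k<J$, it follows that
\begin{align*}
\E[c_{k+1}\mid\cF_k]=c_k+\alpha M_k/2,\qquad\E[M_{k+1}\mid\cF_k]=M_k/2 .
\end{align*}
At the last level, $M_{J+1}=0$ and $\E[c_{J+1}\mid\cF_J]=c_J+\alpha M_J$. So $c_k+\alpha M_k$ is a martingale that starts at $\alpha$ and ends at $c_{J+1}$. By Step~1, $c_{J+1}$ is the coverage given the offline data. Its expectation is $\alpha$.

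\medskip
\noindent\textbf{Step 3: Concentration.}

Define
\begin{gather*}
\ul\alpha_k=\alpha-\alpha2^{-k},\qquad\ol\alpha_k=\alpha+(1-\alpha)2^{-k},\\
\Delta_k=\max\{|c_k-\ul\alpha_k|,\ |c_k+M_k-\ol\alpha_k|\},
\end{gather*}
so that $\Delta_0=0$. The numbers $\ul\alpha_{k+1}$ and $\ol\alpha_{k+1}$ equal $(1-\gamma)\ul\alpha_k+\gamma\ol\alpha_k$ for $\gamma=\alpha/2$ and $\gamma=(1+\alpha)/2$. By \eqref{eq:rec}, for $k<J$,
\begin{align*}
\Delta_{k+1}\le\Delta_k+M_k\max_\gamma|G_k(t_k(\gamma))-\gamma|,
\end{align*}
where the maximum is over these two values.

The fourth central moment of a uniform order statistic is at most $C(N_k+1)^{-2}$. Rounding the rank changes its mean by at most $(N_k+1)^{-1}$. Moreover, $\E[(N_k+1)^{-2}\mid\cF_k]\le2(n_kM_k)^{-2}$. Hence
\begin{align*}
\|\Delta_{k+1}\|_4\le\|\Delta_k\|_4+C\big(\|M_k\|_2/n_k\big)^{1/2}.
\end{align*}
Put $D_k=2^J\|\Delta_k\|_4$. As $M_k\le2^{-k}+2\Delta_k$, we obtain
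\begin{align*}
1+D_{k+1}\le1+D_k+Cj_k^{-3/2}(1+2D_k)^{1/2}\le(1+D_k)\big(1+Cj_k^{-3/2}\big).
\end{align*}
The series $\sum_jj^{-3/2}$ converges, so
\begin{align}
\label{eq:delta}
\|\Delta_k\|_4\le C2^{-J},\qquad 0\le k\le J .
\end{align}
Finally, $c_J\le c_{J+1}\le c_J+M_J$ gives $|c_{J+1}-\alpha|\le2^{-J}+\Delta_J$.
\end{proof}

Theorem~\ref{thm:exact} places no condition on $g$, and the loss distribution may have atoms. Steps~1 and~2 do not use the values of $n_k$ and $h_k$, which are chosen for accuracy.

\begin{assumption}
\label{ass:upper}
For every $\bx\in\cX$, the distribution $F(\cdot\mid\bx)$ has a density bounded by $\ol f$.
\end{assumption}
The estimator uses neither $\ol f$ nor $\sigma$.

\begin{theorem}
\label{thm:rate}
Under Assumptions~\ref{ass:range}--\ref{ass:upper}, the estimator \eqref{eq:est} satisfies
\begin{align*}
\sup_{\bx\in\cX}\err(\bx)\le C_1\eps,\qquad
\Gamma\le C_2K\big\{\sigma^2\eps^{-3}+(1+b)\,\eps^{-2}\log^6(2/\eps)\big\},
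\end{align*}
where $C_1$ depends only on $\alpha$ and $\ol f$, and $C_2$ is absolute. The error bound remains valid if the inner samples have mean $\tilde g$ with $|\tilde g-g|\le\eps$, while $F$ still refers to $g$.
\end{theorem}

\begin{proof}
Fix $\bx$, write $F=F(\cdot\mid\bx)$, and use the notation of the preceding proof, with scores centered at $\tilde g$. In Steps~1--3, constants depend only on $\alpha$ and $\ol f$. Put $\kappa=\min\{\alpha,1-\alpha\}/40$ and $m_i=\kappa2^{-i}/\ol f$. Then $m_i/h_i=\kappa j_i^2/\ol f$. We use the tail bound $\P\{|\xi|>y\}\le Ce^{-y/2}$.

\medskip
\noindent\textbf{Step 1: The effect of noise inside the windows.}

Let $\Phi_k(t)=c_k+M_kG_k(t)$. Given $\cF_k$, this is the probability of the event $E$ that the future scenario either exits below before level $k$, or reaches level $k$ and has $S_k'\le t$. Suppose that
\begin{align}
\label{eq:inside}
\ul t_i+m_i\le t\le\ol t_i-m_i\qquad\text{for all }i<k .
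\end{align}
Since $\eps\le3h_i$, we have $|S_i'-L|\le\omega_i$, where $\omega_i=h_i(3+|\xi_i'|)$ is independent of $L$. The events $E$ and $\{L\le t\}$ can differ only if $|L-t|\le\omega_k$, or if $|L-t|\le\omega_i-m_i$ for some $i<k$. Therefore
\begin{align*}
|\Phi_k(t)-F(t)|&\le2\ol f\,\E\omega_k+2\ol f\sum_{i<k}\E(\omega_i-m_i)^+\\
&\le Ch_k+C2^{-J}\sum_{j\ge1}2^je^{-\kappa j^2/(2\ol f)}\le Ch_k .
\end{align*}
Choose a constant $j_*\ge2$ so that the last bound is at most $\kappa2^{-k}$ whenever $j_k\ge j_*$.

\medskip
\noindent\textbf{Step 2: The location of the windows.}

Let $j_k\ge j_*$, and let $E_k$ be the event that $\Delta_{i+1}\le\kappa2^{-i}$ for all $i\le k$. We show by induction on $k$ that, on $E_k$,
\begin{align}
\label{eq:loc}
|F(\ul t_k)-\ul\alpha_{k+1}|\le3\kappa2^{-k},\qquad|F(\ol t_k)-\ol\alpha_{k+1}|\le3\kappa2^{-k}.
\end{align}
Take any $t$ with $\ul\alpha_{k+1}-3\kappa2^{-k}\le F(t)\le\ol\alpha_{k+1}+3\kappa2^{-k}$. For $i<k$, we have $\ul\alpha_{k+1}-\ul\alpha_{i+1}\ge\alpha2^{-i-2}\ge10\kappa2^{-i}$. The induction hypothesis gives $F(t)-F(\ul t_i)\ge\kappa2^{-i}$, and hence $t\ge\ul t_i+m_i$. The upper edge is treated in the same way. So \eqref{eq:inside} holds, and Step~1 gives $|\Phi_k(t)-F(t)|\le\kappa2^{-k}$.

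Choose $t^\pm$ with $F(t^\pm)=\ul\alpha_{k+1}\pm3\kappa2^{-k}$. Both values lie in $(0,1)$ and in the range just considered. By \eqref{eq:rec}, $\Phi_k(\ul t_k)=c_{k+1}$, which is within $\kappa2^{-k}$ of $\ul\alpha_{k+1}$. Thus $\Phi_k(t^-)<\Phi_k(\ul t_k)<\Phi_k(t^+)$, and so $t^-<\ul t_k<t^+$. The same argument applies to $\ol t_k$, since $\Phi_k(\ol t_k)=c_{k+1}+M_{k+1}$. This proves \eqref{eq:loc}.

\medskip
\noindent\textbf{Step 3: The error.}

Suppose that $E_k$ occurs and that $h_i|\xi_i'|\le m_i$ for all $i\le k$. For each such $i$, the endpoints of the range of $\Pi_i$ have $F$-values within $4\kappa2^{-i}$ of $\ul\alpha_{i+1}$ and $\ol\alpha_{i+1}$. Both $\ul\alpha_{i+1}-\ul\alpha_i$ and $\ol\alpha_i-\ol\alpha_{i+1}$ are at least $20\kappa2^{-i}$, so these ranges are nested. Hence $\hat v(\bx)$ lies in the range of $\Pi_k$, and $|F(\hat v(\bx))-\alpha|\le2^{-k}$.

By \eqref{eq:delta} and Markov's inequality,
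\begin{align*}
\P\{|F(\hat v(\bx))-\alpha|>2^{-k}\}\le C\sum_{i\le k}\Big(16^{\,i-J}+e^{-\kappa j_i^2/(2\ol f)}\Big)\le C\,16^{\,k-J}.
\end{align*}
After enlarging $C$, the final bound holds for all integers $k\ge0$. Integrating this tail bound gives $\err(\bx)^2\le C4^{-J}$.

\medskip
\noindent\textbf{Step 4: The budget.}

Theorem~\ref{thm:pivot} and the inequality $j_i\le j_k(1+k-i)$ give
\begin{align*}
\Gamma\le CK\sum_{k=0}^Jn_k\sum_{i\le k}\Big(\frac{\sigma^2}{h_i^2}+\frac{1+b}{h_i}\Big)
\le CK4^J\sum_{k=0}^J\big\{\sigma^22^kj_k^7+(1+b)j_k^5\big\},
\end{align*}
with $C$ absolute. The last sum is at most $C\{\sigma^22^J+(1+b)(J+1)^6\}$.
\end{proof}

The range $b$ affects only the lower-order term of the budget. This allows unbounded payoffs to be handled at the same order of cost.

\begin{corollary}
\label{cor:moment}
Replace Assumption~\ref{ass:range} by the condition
\begin{align}
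\label{eq:moment}
\int|l-g_0(z)|^p\,\mu(z,\mathrm dl)\le B\qquad\text{for all }z,
\end{align}
where the function $g_0$ and the constants $p>2$ and $B$ are known. Under Assumption~\ref{ass:dom}, there is a reliable procedure with budget $O(K\eps^{-3})$, where the implied constant depends on $p$ and $B$. Under Assumption~\ref{ass:upper}, its error is at most $C_1\eps$ at every state.
\end{corollary}

\begin{proof}
Clip each inner sample to $[g_0(z)-b/2,\,g_0(z)+b/2]$, where $b=2(2B/\eps)^{1/(p-1)}$, and add $\eps/2$. Clipping moves the mean by at most $B(b/2)^{1-p}=\eps/2$. So the new mean satisfies $g\le\tilde g\le g+\eps$, and the new variance is at most $B^{2/p}$. By Theorem~\ref{thm:exact}, $\P\{L\le\hat v\}\ge\P\{\tilde g(Z)\le\hat v\}=\alpha$ at every state. Theorem~\ref{thm:rate} gives the remaining claims, because $1/(p-1)<1$.
\end{proof}

The next corollary replaces the calibration step of \citet{wang2026} by one that accounts for the inner error. Assumption~\ref{ass:dom} is not needed.

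\begin{corollary}
\label{cor:marginal}
Suppose that Assumption~\ref{ass:range} holds and that $(\bX(u),Z)$ can be sampled. Let $v_0$ be any fixed predictor, such as a forest trained on separate data. With budget at most $C(1+\sigma^2+b)\,\eps^{-2}\log^8(2/\eps)$, one can compute offline a shift $\hat c$ such that
\begin{align*}
\P\{L\le v_0(\bX(u))+\hat c\}=\alpha .
\end{align*}
If the distribution function $F_0$ of $L-v_0(\bX(u))$ has a density bounded by $\ol f$, then $\|F_0(\hat c)-\alpha\|_2\le C_1\eps$.
\end{corollary}

\begin{proof}
Regard $(\bX(u),Z)$ as the scenario of a problem with one state and $K=1$, and use the inner samples $l-v_0(\bX(u))$. Let $\hat c$ be the estimator \eqref{eq:est}. Theorems~\ref{thm:exact} and~\ref{thm:rate} give the coverage and the error.

The windows can now be computed as the pools are generated. A score $S_i$ is needed only for scenarios that reach level $i$, which has probability $\E M_i=2^{-i}$. The budget is therefore at most
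\begin{align*}
C(1+\sigma^2+b)\sum_{k=0}^Jn_k\sum_{i\le k}2^{-i}h_i^{-2}\le C(1+\sigma^2+b)\,4^J\sum_{k=0}^Jj_k^7 ,
\end{align*}
and the last sum is at most $(J+1)^8$.
\end{proof}

In real time this saving is unavailable, because the relevant window is unknown when the simulation runs. We show next that no other procedure can avoid the additional factor $1/\eps$.

\begin{assumption}
\label{ass:lower}
There are $\ul f,r>0$ such that, for every $\bx\in\cX$, the distribution $F(\cdot\mid\bx)$ has a density of at least $\ul f$ on $[v_\alpha(\bx)-r,\,v_\alpha(\bx)+r]$.
\end{assumption}

\begin{theorem}
\label{thm:lower}
Let $\mu$ satisfy Assumptions~\ref{ass:range} and~\ref{ass:lower}, with $0<\ul\sigma^2\le\sigma^2(z)\le\sigma^2$ for all $z$. Suppose that $\{v_\alpha(\bx):\bx\in\cX\}$ contains an interval of length $R$, and let $0<\eps\le\ul f\min\{r,\ul\sigma^2/b\}/16$. Let $\Gamma$ be the budget of a procedure at $\mu$.
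\begin{enumerate}
\item[(a)] If the procedure is exact on the class of Assumption~\ref{ass:range} and has $\sup_\bx\err(\bx)\le\eps$ at $\mu$, then
\begin{align*}
\Gamma\ge\frac{\ul f^3R\,\ul\sigma^2}{72\,\eps^3}.
\end{align*}
\item[(b)] Let $\mu$ also satisfy Assumption~\ref{ass:upper}. Suppose that the procedure, reliable or not, has $\sup_\bx\err(\bx)\le\eps$ at every portfolio with range at most $b$, inner variances at most $2\sigma^2$, and loss densities at most $2\ol f$. Then the same bound holds with $4096$ in place of $72$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\Gamma<\infty$. Let $\nu(A)$ be the expected number, under $\mu$, of inner samples taken at scenarios in $A$. The measure $\nu$ has total mass $\Gamma$.

\medskip
\noindent\textbf{Step 1: Tilted portfolios.}

For a function $\psi$ with $0\le\psi\le\ul\sigma^2/(2b)$, define
\begin{align*}
\mu^\psi(z,\mathrm dl)=\Big\{1+\psi(z)\frac{l-g(z)}{\sigma^2(z)}\Big\}\mu(z,\mathrm dl).
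\end{align*}
The factor in braces lies in $[1/2,3/2]$. So $\mu^\psi$ has the same supports as $\mu$, mean $g+\psi$, and variances at most $2\sigma^2$. Let $\P$ and $\P^\psi$ be the laws of a run under $\mu$ and $\mu^\psi$. The log-likelihood ratio is a sum of bounded terms, one for each inner sample. Optional stopping and the inequality $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$ give
\begin{align}
\label{eq:kl}
\mathrm{KL}(\P\,\|\,\P^\psi)\le\ul\sigma^{-2}\int\psi^2\,\mathrm d\nu .
\end{align}
Fix a state, and abbreviate $v=v_\alpha(\bx)$, $\hat v=\hat v(\bx)$ and $F=F(\cdot\mid\bx)$. Let $F^\psi$ be the loss distribution function under $\mu^\psi$.

\medskip
\noindent\textbf{Step 2: Proof of (a).}

Let $\delta=2\eps/\ul f$, $A=\{|g-v|\le2\delta\}$, and $\psi=t\bi_A$ for small $t\in(0,\delta]$. Then $F^\psi\le F$ everywhere, and $F^\psi(y)=F(y-t)\le F(y)-\ul ft$ for $|y-v|\le\delta$.

Put $W=F(\hat v)-\alpha$. Exactness gives $\E W=0$ and $\E^\psi F^\psi(\hat v)=\alpha$. Therefore
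\begin{align*}
\ul f\,t\,\P^\psi\{|\hat v-v|\le\delta\}&\le\E^\psi W-\E W\\
&\le\Big(\sqrt{\E^\psi W^2}+\sqrt{\E W^2}\Big)\frac{t\sqrt{\nu(A)}}{\ul\sigma}.
\end{align*}
The second line follows from the Cauchy--Schwarz inequality, the bound $\int(\sqrt{\mathrm d\P}-\sqrt{\mathrm d\P^\psi})^2\le\mathrm{KL}(\P\,\|\,\P^\psi)$, and \eqref{eq:kl}.

Divide by $t$ and let $t\to0$, so that $\P^\psi\to\P$ in total variation. Chebyshev's inequality gives $\P\{|\hat v-v|\le\delta\}\ge3/4$. Hence $\nu(A)\ge9\ul f^2\ul\sigma^2/(64\eps^2)$. There are at least $R/(5\delta)$ states whose VaRs are $5\delta$ apart. Their sets $A$ are disjoint, and summing over them proves (a).

\medskip
\noindent\textbf{Step 3: Proof of (b).}

Now let $\delta=16\eps/\ul f$ and $\psi=\frac12(\delta-|g-v|)^+$. The new loss is an increasing function of the old loss, with slopes in $[1/2,3/2]$. Its densities are thus at most $2\ol f$, and the error at $\mu^\psi$ is at most $\eps$. We have
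\begin{align*}
F(v+\delta/8)\ge\alpha+2\eps,\qquad F^\psi(v+\delta/8)=F(v-\delta/4)\le\alpha-4\eps .
\end{align*}
So the event $\{\hat v\ge v+\delta/8\}$ has probability at most $1/4$ under $\P$ and at least $15/16$ under $\P^\psi$. Pinsker's inequality gives $\mathrm{KL}(\P\,\|\,\P^\psi)\ge1/2$. By \eqref{eq:kl}, $\nu\{|g-v|<\delta\}\ge2\ul\sigma^2/\delta^2$. Summing over at least $R/(2\delta)$ states whose VaRs are $2\delta$ apart gives $\Gamma\ge R\ul\sigma^2/\delta^3$.
\end{proof}

Part (b) shows that exact coverage does not change the minimax order of the cost. Part (a) is an information inequality in the spirit of \citet{wolfowitz1947}, with exactness in the role of unbiasedness. It applies however smooth $g$ may be. The last theorem shows why Assumptions~\ref{ass:range} and~\ref{ass:dom} are needed.

\begin{theorem}
\label{thm:necessary}
Consider any OSOA procedure.
\begin{enumerate}
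\item[(a)] Suppose that it is exact on all portfolios with samples in $[0,b]$. Suppose that at one of them it has budget $\Gamma<\infty$ and satisfies $\P\{0\le\hat v(\bx)<b\}\ge1/2$ for all $\bx$. Then there is a distribution $Q$ with $P_\bx\le4\Gamma Q$ for all $\bx$.
\item[(b)] Suppose that it is reliable on the class \eqref{eq:moment}. Let $\mu$ satisfy Assumption~\ref{ass:lower}, and \eqref{eq:moment} with a constant smaller than $B$. Suppose that, at $\mu$ and some state $\bx$, the coverage equals $\alpha$ and $\P\{|\hat v(\bx)-v_\alpha(\bx)|\le r/2\}>0$. Then the budget at $\mu$ is infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), define $\nu$ as before at the given portfolio, and fix a set $A$ of scenarios. Form two new portfolios by making the inner samples on $A$ identically $0$ or identically $b$. Couple the three runs until a sample in $A$ is first requested. Such a request occurs with probability at most $\nu(A)$.

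If there is no such request, the outputs agree, and the coverage of the first new loss exceeds that of the second by $P_\bx(A)\bi\{0\le\hat v(\bx)<b\}$. Otherwise the difference is at least $-1$. By exactness,
\begin{align*}
0\ge P_\bx(A)\{1/2-\nu(A)\}-\nu(A)\ge P_\bx(A)/2-2\nu(A).
\end{align*}
Hence $P_\bx\le4\nu$, and we take $Q=\nu/\Gamma$.

For (b), fix $y>0$. Replace each inner sample independently, with probability $t$, by $g(z)+y$. For small $t$, the new portfolio satisfies \eqref{eq:moment}, and its loss is $L+ty$. The two runs can be coupled to agree with probability at least $1-t\Gamma$. If also $ty\le r/2$, reliability gives
\begin{align*}
\alpha&\le\E F(\hat v(\bx)-ty\mid\bx)+t\Gamma\\
&\le\alpha-\ul f\,ty\,\P\{|\hat v(\bx)-v_\alpha(\bx)|\le r/2\}+t\Gamma .
\end{align*}
Since $y$ is arbitrary, $\Gamma=\infty$.
\end{proof}

The conditions on $\hat v$ exclude the useless exact rule that returns $\infty$ with probability $\alpha$ and $-\infty$ otherwise. The contamination in part (b) follows the idea of \citet{bahadur1956}.

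\section{A Portfolio Example}
\label{sec:example}

The test problem of \citet{wang2026} has four correlated geometric Brownian motions, with $u=1/252$ and $\tau=1/52$. The portfolio holds five European calls on each asset, with strikes $90,95,\ldots,110$. We check the hypotheses of Theorem~\ref{thm:exact} for this problem.

Call payoffs are unbounded. By put--call parity, each discounted call payoff can be replaced by the discounted put payoff plus the known value of a forward contract. This leaves $g$ unchanged. Given the scenario, the range of an inner sample is then at most the sum of the twenty strikes. Assumption~\ref{ass:range} holds with $b=2000$.

Let $\cX$ contain the states in which each of the four independent driving Brownian motions is within three standard deviations of zero at time $u$. Take $Q$ proportional to the supremum of the transition densities over $\cX$. In each coordinate this supremum is a normal density of variance $\tau-u$, with a flat top of length $6\sqrt u$ inserted at its mode. Assumption~\ref{ass:dom} therefore holds with
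\begin{align*}
K=\Big(1+6\sqrt{\frac{u}{2\pi(\tau-u)}}\Big)^4<25 .
\end{align*}
Thus one offline run gives exact coverage of the true loss at each of these states.

\section{Conclusion}
\label{sec:conclusion}

For bounded inner ranges and known, bounded likelihood ratios, real-time VaR can cover the true loss with probability exactly $\alpha$ at every market state. Under the stated density and variance conditions, the required budget has the same order $\eps^{-3}$ as minimax estimation without a coverage guarantee.

The guarantee is relative to the simulation model, the estimator is randomized, and the budget counts expected inner samples and not arithmetic. The constant $K$ typically grows exponentially with the number of risk factors. Theorem~\ref{thm:necessary} shows that the budget must be at least a quarter of the smallest admissible $K$, but we have not shown that $K$ is the best coefficient of $\eps^{-3}$. The other constants and the logarithmic factors are not optimized, and no numerical experiments are reported.

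\end{document}
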